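\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{Quantum Algorithms for Markov Games at Rate $1/\varepsilon$\\ Under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum access to a simulator lets a single agent find an $\varepsilon$-optimal policy at a cost proportional to $1/\varepsilon$. We obtain this rate for several competing agents without paying for their joint action space. For a time-dependent Markov game with horizon $H$, $S$ states, and $m$ players with $A_1,\dots,A_m$ actions, we compute an $\varepsilon$-coarse correlated equilibrium with $\Ot(m^2H^{2.5}S\sum_iA_i/\varepsilon)$ queries for every $\varepsilon\le1$. In two-player zero-sum games with $A\ge B\ge2$ actions this yields an approximate Nash equilibrium, and we prove that $\Omega(H^{2.5}S\sqrt{AB}/\varepsilon)$ queries are necessary when $\varepsilon\le cH/\sqrt B$ for a constant $c>0$. The bounds match up to logarithmic factors when both apply and $A=\Theta(B)$. Our main tool is a recursive proximal method that finds an equilibrium for about the cost of estimating the gain of each deviation once. It also solves $A\times B$ zero-sum matrix games with bounded payoffs using $\Ot((A+B)/\varepsilon)$ quantum queries.
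\end{abstract}

\section{Introduction}

Many reinforcement learning problems involve several agents whose interests conflict. Markov games~\cite{shapley} extend Markov Decision Processes (MDPs) to this situation. All players act at once, and their joint action determines the rewards and the next state. The number of joint actions is exponential in the number of players, so an efficient learner must find an equilibrium while leaving most of them unexplored.

For a single agent, quantum algorithms improve the dependence on the accuracy $\varepsilon$ from $1/\varepsilon^2$ to $1/\varepsilon$, and they also improve the dependence on the horizon~\cite{wang,luo,adl,doriguello}. Their basic step is a maximisation over actions. In a game, that step becomes an equilibrium computation, for which the known sublinear quantum solvers scale as $1/\varepsilon^{2.5}$~\cite{bouland,gao,lwz}. Such solvers lose the advantage in both accuracy and horizon.

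In this work, we give an equilibrium solver that keeps both advantages. We show that the resulting algorithm is optimal, up to logarithmic factors, for zero-sum games with comparable action sets and small $\varepsilon$.

\subsection{Problem Setup}

A time-dependent finite-horizon Markov game has a set $\mathcal S$ of $S$ states and $m$ players. Player $i$ has a set $\mathcal A_i$ of $A_i$ actions. Write $\mathcal A=\prod_i\mathcal A_i$ and $N=\sum_iA_i$. At step $h\in\{0,\dots,H-1\}$, the joint action $a\in\mathcal A$ in state $s$ gives player $i$ the reward $r_{i,h}(s,a)\in[0,1]$, and the next state is drawn from $p_h(\cdot|s,a)$.

A \emph{policy} $\pi$ assigns a distribution $\pi_h(s)$ over $\mathcal A$ to each pair $(s,h)$. Let $V_i^\pi(s)$ be the expected total reward of player $i$ from the initial state $s$. Let $V_i^{\dagger,\pi}(s)$ be the most that player $i$ can obtain by acting independently, while the others draw their actions from their joint marginal of $\pi$. The policy is an \emph{$\varepsilon$-coarse correlated equilibrium} ($\varepsilon$-CCE) if
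\[
V_i^{\dagger,\pi}(s)\le V_i^\pi(s)+\varepsilon\qquad\text{for all }i\text{ and }s.
\]
The game is \emph{zero-sum} if $m=2$ and $r_{1,h}+r_{2,h}=1$. We then write $A,B$ for $A_1,A_2$. A pair $(x,y)$ of individual policies is an \emph{$\varepsilon$-Nash equilibrium} if
\[
\max_{x'}V_1^{x',y}(s)-\min_{y'}V_1^{x,y'}(s)\le\varepsilon\qquad\text{for all }s.
\]
In an \emph{infinite-horizon discounted} game, the reward at step $t$ is multiplied by $\gamma^t$. The definitions are otherwise the same, and $\Gamma=(1-\gamma)^{-1}$ is the effective horizon.

\paragraph{Classical setting.} Under a generative model the rewards are known. One query takes a triple $(h,s,a)$ and returns a sample from $p_h(\cdot|s,a)$.

\paragraph{Quantum setting.} One query is a possibly controlled application of a unitary
\[
\mathcal Q_p:|h,s,a\rangle|\bar0\rangle\mapsto|h,s,a\rangle\sum_{s'\in\mathcal S}\sqrt{p_h(s'|s,a)}\,|s'\rangle|\mathrm{garbage}(h,s,a,s')\rangle
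\]
or of its inverse. The algorithm must output a classical description of a policy.

\subsection{Previous Works}

Classically, Zhang et al.~\cite{zhang} solved time-independent discounted zero-sum games with $\Ot(\Gamma^3SAB/\varepsilon^2)$ samples. Li, Chi, Wei, and Chen~\cite{lcwc} found an $\varepsilon$-CCE of a time-dependent finite-horizon game with $\Ot(H^4SN/\varepsilon^2)$ samples. Their bound involves the sum of the action counts in place of the product.

Quantum algorithms for MDPs under a generative model were introduced by Wang et al.~\cite{wang} and extended to finite horizons in~\cite{luo,adl}. Our starting point is the work of Doriguello~\cite{doriguello}, who solves time-dependent MDPs with $\Ot(H^{2.5}S\sqrt A/\varepsilon)$ or $\Ot(\Gamma^{2.5}S\sqrt A/\varepsilon)$ queries. His algorithm makes one backward pass in which each error is proportional to a standard deviation, and a total-variance argument bounds the sum of the errors. We know of no corresponding result for Markov games.

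For a single $A\times B$ zero-sum matrix game, the classical method of Grigoriadis and Khachiyan~\cite{gk} makes $\Ot((A+B)/\varepsilon^2)$ queries. The variance-reduced method of Carmon et al.~\cite{carmon} has rate $1/\varepsilon$ but reads the whole matrix. Quantum Gibbs sampling gives $\Ot(\sqrt{A+B}/\varepsilon^3)$ queries~\cite{vag}, later improved to $\Ot(\sqrt{A+B}/\varepsilon^{2.5})$~\cite{bouland,gao}. The exponent $2.5$ has also been obtained for CCEs of normal-form games~\cite{lwz}.

\subsection{Our Results}

Throughout, $\Ot$ hides polylogarithmic factors in all parameters, including the inverse failure probability. Table~\ref{tab} compares our bounds with earlier ones.

\begin{result}\label{res1}
For $\varepsilon\in(0,1]$, an $\varepsilon$-CCE of a time-dependent finite-horizon Markov game can be computed w.h.p.\ with $\Ot(m^2H^{2.5}SN/\varepsilon)$ quantum queries. The same bound holds for an $\varepsilon$-Nash equilibrium of a zero-sum game, and for time-dependent discounted games with $\Gamma$ in place of $H$.
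\end{result}

\begin{result}\label{res2}
Let $S\ge3$, $H\ge4$, $A\ge B\ge2$, and $\varepsilon\le cH/\sqrt B$ for a small constant $c>0$. Computing an $\varepsilon$-Nash equilibrium of a time-dependent zero-sum Markov game requires $\Omega(H^{2.5}S\sqrt{AB}/\varepsilon)$ quantum queries. The same holds for time-dependent discounted games with $\Gamma$ in place of $H$.
\end{result}

For $B=\Theta(A)$ and $\varepsilon\le\min\{1,cH/\sqrt A\}$, the quantum query complexity is therefore $\widetilde\Theta(H^{2.5}SA/\varepsilon)$. The dependence on horizon and accuracy in~\cite{doriguello} survives the addition of an opponent, while the dependence on $A$ must become linear. Our method also gives a new bound for a single matrix game.

\begin{result}\label{res3}
An $\varepsilon$-Nash equilibrium of an $A\times B$ zero-sum matrix game with payoffs in $[0,1]$ can be computed w.h.p.\ with $\Ot((A+B)/\varepsilon)$ quantum queries, even if payoffs can only be sampled. With unit-cost arithmetic and QRAM, the running time obeys the same bound. For sampled payoffs, $B=\Theta(A)$, and $\varepsilon\le c/\sqrt A$, this is optimal up to logarithmic factors.
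\end{result}

Result~\ref{res3} improves on~\cite{gk} by a factor $1/\varepsilon$, and on~\cite{bouland,gao} whenever $\varepsilon\ll(A+B)^{-1/3}$. Result~\ref{res1} bounds queries only. For unbalanced action sets we leave open the gap between $A+B$ and $\sqrt{AB}$. In particular, the algorithm of~\cite{doriguello} remains better for a single player.

\begin{table}[t]
\centering
\caption{Query bounds up to logarithmic factors, for a fixed number of players. The Markov games are time-dependent. The ranges of $\varepsilon$ are given in Results~\ref{res1}--\ref{res3}. The last lower bound is for sampled payoffs.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{|l|c|c|c|c|}\hline
Setting & Classical & Earlier quantum & Our upper bound & Our lower bound\\\hline
Markov game, CCE & $\frac{H^4SN}{\varepsilon^2}$ \cite{lcwc} & -- & $\frac{H^{2.5}SN}{\varepsilon}$ & as for zero-sum\\\hline
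Zero-sum Markov game & $\frac{H^4S(A+B)}{\varepsilon^2}$ \cite{lcwc} & -- & $\frac{H^{2.5}S(A+B)}{\varepsilon}$ & $\frac{H^{2.5}S\sqrt{AB}}{\varepsilon}$\\\hline
Matrix game & $\frac{A+B}{\varepsilon^2}$ \cite{gk} & $\frac{\sqrt{A+B}}{\varepsilon^{2.5}}$ \cite{bouland,gao} & $\frac{A+B}{\varepsilon}$ & $\frac{\sqrt{AB}}{\varepsilon}$\\\hline
\end{tabular}
\end{table}

\subsection{Review of Techniques}

Quantum mean estimation evaluates all $N$ deviations from a given strategy profile to accuracy $\varepsilon$ with $\Ot(N/\varepsilon)$ queries. Mirror-prox~\cite{nemirovski} solves a matrix game with about $1/\varepsilon$ such evaluations, so combining the two directly costs $N/\varepsilon^2$, which is no gain. To reach $N/\varepsilon$, almost all evaluations must be very crude.

We arrange the iterations in a binary tree. After a block of $n$ iterations, we estimate the difference between the payoffs of the block's average and those of an earlier average. With $\Ot(n)$ queries per action, the error is $1/n$ times the distance between the two averages. Every level of the tree then has the same cost. An error of this size persists for $n$ iterations, so it adds to the regret a term of the order of the squared distance travelled in the block. We cancel this term by attaching to each block a penalty of strength $1/n$ for leaving its starting point. The penalties raise the coefficient in the regret bound by an \emph{additive} constant per level, so the regret stays polylogarithmic (Lemma~\ref{lem:doubling}).

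This procedure has several antecedents. Its invariant resembles the relaxed proximal oracle of~\cite{carmon}. Nested regularisers appear in~\cite{allenzhu}, and dyadic estimates of partial sums appear in~\cite{dwork}.

For Markov games, a solver whose error is proportional to the payoff range would give $H^3$. As in~\cite{doriguello}, reaching $H^{2.5}$ requires errors proportional to standard deviations. Here these depend on the unknown equilibrium. We keep one copy of each action for every dyadic guess of its standard deviation, in the spirit of multi-scale experts~\cite{bubeck}, and retire a copy when its guess proves too small. We control each player's regret separately by lifting strategies to unnormalised weights, an idea from~\cite{farina,soleymani}. Lemma~\ref{lem:doubling} also bounds the total movement of the iterates, so the standard deviations rarely need to be estimated again. Finally, we apply the solver backwards in time to optimistic value functions, as in~\cite{lcwc}.

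The lower bound uses a Hadamard matrix to make one equilibrium strategy reveal the answers to $\Omega(B)$ independent search problems.

\section{Preliminaries}

Let $[n]=\{0,\dots,n-1\}$, and let $\Delta(\mathcal A)$ be the set of distributions on $\mathcal A$. For a random variable $X$, let $\|X\|=\sqrt{\E X^2}$ and let $\sd(X)$ be its standard deviation. Square roots of vectors are taken entrywise.

\subsection{Quantum Computation}

We have \emph{quantum sampling access} to a finitely supported random variable $X$ if we can apply a unitary, its inverse, and their controlled versions, where the unitary prepares a state whose measurement yields $X$. We use two quantum subroutines. In both, the failure probability is reduced by taking medians.

\begin{fact}[{\cite[Theorem~1.1]{ko}}]\label{fact:mean}
Given quantum sampling access to $X$ and $k\ge1$, one can estimate $\E X$ to within $\sd(X)/k$, with probability $1-\delta$, using $O(k\log(1/\delta))$ queries. No bound on $\sd(X)$ is needed.
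\end{fact}

\begin{fact}[Amplitude estimation~\cite{bhmt}]\label{fact:amp}
Given quantum sampling access to $X$ with $|X|\le\rho$ and $k\ge1$, one can estimate $\E X$ or $\|X\|$ to within $\rho/k$, with probability $1-\delta$, using $O(k\log(1/\delta))$ queries and $\Ot(k)$ further operations.
\end{fact}

\subsection{Background on Markov Games}

In a zero-sum game, the two marginals of an $\varepsilon$-CCE form a $2\varepsilon$-Nash equilibrium. To see this, add the two CCE inequalities and use that $V_1^\pi+V_2^\pi$ does not depend on $\pi$. It therefore suffices to compute CCEs.

We use the total-variance technique~\cite{azar,doriguello} in the following form. It needs only a one-sided bound on the drift, so it applies to a deviating player.

\begin{lemma}[Total variance]\label{lem:variance}
Let $X_0,\dots,X_H\in[0,H]$ be adapted to a filtration, with $X_0$ deterministic. Write $\E_h$ for the conditional expectation at time $h$ and $\Delta_h=X_{h+1}-X_h$. Suppose that $0\le\kappa\le H^{-1/2}$ and
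\[
\E_h\Delta_h\le\kappa\Big(\sqrt H+\sqrt{\E_h\Delta_h^2}\Big)\qquad\forall h\in[H].
\]
Then $\E X_H\le X_0+2\kappa H^{3/2}$.
\end{lemma}
\begin{proof}
Let $\lambda=\kappa/(2\sqrt H)$. By the AM--GM inequality, $\E_h\Delta_h\le\frac32\kappa\sqrt H+\lambda\E_h\Delta_h^2$. The function $F(x)=x-\lambda x^2$ has $F'\in[0,1]$ on $[0,H]$. Hence
\[
\E_hF(X_{h+1})-F(X_h)=F'(X_h)\E_h\Delta_h-\lambda\E_h\Delta_h^2\le\tfrac32\kappa\sqrt H.
\]
Summing over $h$ gives $\E X_H-X_0\le\frac32\kappa H^{3/2}+\lambda H^2=2\kappa H^{3/2}$.
\end{proof}

\section{Equilibria for Normal-Form Games}

We first analyse a classical procedure that receives its estimates from a black box. We then implement the estimates quantumly in two settings.

\subsection{A Doubling Procedure}

Let $\mathcal W\subseteq\mathbb R_{\ge0}^I$ be convex. Let $\phi$ be a convex function on $\mathcal W$ that is differentiable in the positive coordinates of each point. When the support of $u$ is contained in that of $w$, let
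\[
D(u,w)=\phi(u)-\phi(w)-\langle\nabla\phi(w),u-w\rangle,
\]
with the inner product taken over the support of $w$.

During the procedure, coordinates may be permanently \emph{retired}. The other coordinates are \emph{active}. A point of $\mathcal W$ is \emph{feasible} if it vanishes on all coordinates retired so far. We assume that $\phi$ plus any affine function has a feasible minimiser, and that this minimiser is positive on all active coordinates.

Let $w$ be positive on the active coordinates, let $\kappa>0$, and let $\psi$ be a nonnegative multiple of $\phi$ plus an affine function. The \emph{proximal step} $w^+=\Prox(w,\psi,\kappa)$ minimises $\psi+\kappa D(\cdot,w)$ over feasible points. First-order optimality gives, for every feasible $u$,
\begin{equation}\label{eq:three}
\psi(w^+)-\psi(u)\le\kappa\big(D(u,w)-D(w^+,w)-D(u,w^+)\big).
\end{equation}

Next, let $\mathcal M$ be a convex set containing $0$, with a metric $d$ such that $d(\cdot,\nu)^2$ is convex for each $\nu$. Each $w\in\mathcal W$ determines a point $\mu_w\in\mathcal M$ with $d(\mu_w,0)\le2$. Let $G:\mathcal M\to\mathbb R^I$ be linear. Fix a depth $J\ge1$, put $\eta=1/(4J+4)$, and assume that
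\begin{align}
D(u,w)&\ge\max\{\|u-w\|_1^2,\ d(\mu_u,\mu_w)^2\},\tag{A1}\label{A1}\\
\|G(\mu)-G(\nu)\|_\infty&\le\eta\,d(\mu,\nu),\tag{A2}\label{A2}\\
\langle G(\mu_w),w\rangle&=0.\tag{A3}\label{A3}
\end{align}
Algorithm~\ref{alg:solve} accesses $G$ only in Line~\ref{line:est}. Its arguments are a level $j$, a centre $w$, a reference point $\nu\in\mathcal M$, and a known function $\psi$ of the form above.

\begin{algorithm}[t]
\caption{$\textsc{Solve}(j,w,\nu,\psi)$}\label{alg:solve}
\begin{algorithmic}[1]
\If{$j=0$}
\State $w_1\gets\Prox(w,\psi,2)$; possibly retire some coordinates; \Return $w_1$\label{line:leaf}
\EndIf
\State $n\gets2^{j-1}$ and $\psi'\gets\psi+D(\cdot,w)/n$
\State $(w_1,\dots,w_n)\gets\textsc{Solve}(j-1,w,\nu,\psi')$
\State $\nu'\gets\frac1n\sum_{t=1}^n\mu_{w_t}$
\State Obtain $g$ with $|g_r-G_r(\nu')+G_r(\nu)|\le\eta\,d(\nu',\nu)/n$ for active $r$, and $g_r=0$ otherwise\label{line:est}
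\State $\psi''\gets\psi'-\langle g,\cdot\rangle$ and $w'\gets\Prox(w,n\psi'',5j-1)$
\State $(w_{n+1},\dots,w_{2n})\gets\textsc{Solve}(j-1,w',\nu',\psi'')$
\State \Return $(w_1,\dots,w_{2n})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Doubling]\label{lem:doubling}
Consider a call $\textsc{Solve}(j,w,\nu,\psi)$ with $j\le J$ that returns $w_1,\dots,w_{2^j}$. Let $\mathcal E$ be the sum of $D(v^+,v)$ over all proximal steps $v\to v^+$ made during the call. Then every $u$ that is feasible at the end of the call satisfies
\begin{align*}
\Reg(u)&:=\sum_{t=1}^{2^j}\Big(\psi(w_t)-\psi(u)+\langle G(\mu_{w_t})-G(\nu),u-w_t\rangle\Big)\\
&\le(5j+2)D(u,w)+2\eta(j+1)\,d(\mu_w,\nu)^2-\mathcal E.
\end{align*}
\end{lemma}
\begin{proof}
We use induction on $j$. Write $d_0=d(\mu_w,\nu)$. For $j=0$, \eqref{A1} and \eqref{A2} bound the inner product by
\[
\eta\big(\sqrt{D(w_1,w)}+d_0\big)\sqrt{D(u,w_1)}\le\tfrac\eta2D(w_1,w)+\tfrac\eta2d_0^2+\eta D(u,w_1).
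\]
Adding \eqref{eq:three} with $\kappa=2$ proves the claim.

Now let $j\ge1$. Let $\Reg_1,\mathcal E_1$ and $\Reg_2,\mathcal E_2$ refer to the two recursive calls, each with its own arguments. Put $\zeta=G(\nu')-G(\nu)-g$ and
\[
d_1^2=\frac1n\sum_{t\le n}D(w_t,w),\quad d_2^2=\frac1n\sum_{t>n}D(w_t,w),\quad d_3^2=D(w',w),\quad d_u^2=D(u,w).
\]
Substituting the definitions of $\psi'$ and $\psi''$ gives the identity
\begin{equation}\label{eq:split}
\Reg(u)=\Reg_1(u)+\Reg_2(u)+\sum_{t>n}\langle\zeta,u-w_t\rangle+2d_u^2-d_1^2-d_2^2.
\end{equation}
By linearity, $\sum_{t\le n}(G(\mu_{w_t})-G(\nu))=n(g+\zeta)$. Together with \eqref{eq:three} for the step $w\to w'$, this gives
\begin{align}
\Reg_1(u)-\Reg_1(w')&=n\big(\psi''(w')-\psi''(u)\big)+n\langle\zeta,u-w'\rangle\notag\\
&\le(5j-1)\big(d_u^2-d_3^2-D(u,w')\big)+n\langle\zeta,u-w'\rangle.\label{eq:shift}
\end{align}

Convexity of $d^2$ and \eqref{A1} give $d(\nu',\mu_w)\le d_1$. Thus $d(\mu_{w'},\nu')\le d_1+d_3$ and $d(\nu',\nu)\le d_0+d_1$. The point $w'$ is feasible at the end of the first call, so the induction hypothesis gives
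\begin{align}
\Reg_1(w')&\le(5j-3)d_3^2+2\eta j\,d_0^2-\mathcal E_1,\label{eq:ih1}\\
\Reg_2(u)&\le(5j-3)D(u,w')+4\eta j(d_1^2+d_3^2)-\mathcal E_2.\label{eq:ih2}
\end{align}

The points $u$, $w'$, and $w_t$ for $t>n$ are supported on coordinates that were active in Line~\ref{line:est}. On those coordinates $n|\zeta_r|\le\eta(d_0+d_1)$. By \eqref{A1}, $\|u-w'\|_1\le d_u+d_3$ and $\frac1n\sum_{t>n}\|u-w_t\|_1\le d_u+d_2$. The terms containing $\zeta$ in \eqref{eq:split} and \eqref{eq:shift} therefore sum to at most
\begin{equation}\label{eq:noise}
\eta(d_0+d_1)(2d_u+d_2+d_3)\le\eta\big(2d_0^2+2d_1^2+d_2^2+d_3^2+2d_u^2\big).
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:noise} and dropping $-2D(u,w')$, we obtain
\begin{align*}
\Reg(u)\le{}&(5j+1+2\eta)d_u^2+2\eta(j+1)d_0^2+(4\eta j+2\eta-1)d_1^2\\
&+(\eta-1)d_2^2+(4\eta j+\eta-2)d_3^2-\mathcal E_1-\mathcal E_2.
\end{align*}
The claim follows because $4\eta j+2\eta\le1$ and $\mathcal E=\mathcal E_1+\mathcal E_2+d_3^2$.
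\end{proof}

We always start with the call $\textsc{Solve}(J,w_0,0,0)$, where $w_0$ is positive, and output $\bar\mu=2^{-J}\sum_{t\ge1}\mu_{w_t}$. By \eqref{A3} and Lemma~\ref{lem:doubling}, every $u$ that is feasible at the end satisfies
\begin{equation}\label{eq:main}
2^J\langle G(\bar\mu),u\rangle+\mathcal E\le(5J+2)D(u,w_0)+2.
\end{equation}

\subsection{Zero-Sum Matrix Games}

\begin{theorem}\label{thm:matrix}
Suppose we have quantum sampling access, controlled on $(a,b)\in[A]\times[B]$, to payoffs in $[0,1]$ with means $M_{ab}$. Let $\varepsilon,\delta\in(0,1)$. With probability $1-\delta$, one can compute distributions $x,y$ with
\[
\max_a(My)_a-\min_b(M^\top x)_b\le\varepsilon
\]
using $\Ot((A+B)/\varepsilon)$ queries. The running time obeys the same bound if queries, arithmetic operations, and QRAM accesses have unit cost.
\end{theorem}
\begin{proof}
Take $\mathcal W=\Delta([A])\times\Delta([B])$, $\mathcal M=\mathbb R^{A+B}$ with the $\ell_1$ metric, and $\mu_w=w$. Let $\phi(w)=4\sum_rw_r\ln w_r$ and $G(x,y)=\eta(My,-M^\top x)$. No coordinate is retired. Pinsker's inequality gives \eqref{A1}, while \eqref{A2} and \eqref{A3} are immediate. For uniform $w_0$ we have $D(u,w_0)\le4\ln(AB)$. By \eqref{eq:main}, the output has duality gap $O(2^{-J}J^2\log(2AB))$. Hence $2^J=\Ot(1/\varepsilon)$ suffices.

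To implement Line~\ref{line:est}, let $v$ be the $y$-part of $\nu'-\nu$. If $v\ne0$, sample $b$ with probability $|v_b|/\|v\|_1$ and multiply the payoff of $(a,b)$ by $\|v\|_1\operatorname{sign}(v_b)$. This variable has mean $(Mv)_a$ and is bounded by $d(\nu',\nu)$. Fact~\ref{fact:amp} therefore reaches the required accuracy with $\Ot(n)$ queries. The coordinates of the other player are treated in the same way. A level has $2^J/(2n)$ calls, so each of the $J$ levels costs $\Ot((A+B)2^J)$ queries. A union bound covers all estimates.

For the running time, store $\psi$ as a scalar and a vector, and let each call return only the average of its points. A proximal step consists of two softmax computations. The state with amplitudes $\sqrt{|v_b|/\|v\|_1}$ can be prepared in polylogarithmic time from a tree of partial sums stored in QRAM. Each of the $O(2^J)$ calls thus takes $\Ot(A+B)$ time apart from its estimates.
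\end{proof}

\subsection{General Games with Variance}

Consider $m$ players with random payoffs $Z_i(a)\in[0,\rho]$, where $\rho\ge1$. We have quantum sampling access to them, controlled on $a\in\mathcal A$. For $b\in\mathcal A_i$, let
\[
\xi_{i,b}(a)=Z_i(b,a_{-i})-Z_i(a),
\]
formed from two independent samples. For a nonnegative measure $\mu$ on $\mathcal A$, define
\[
R_{i,b}(\mu)=\sum_a\mu(a)\,\E\xi_{i,b}(a),\qquad\sigma_{i,b}(\mu)^2=\sum_a\mu(a)\,\E\big[\xi_{i,b}(a)^2\big].
\]
So $R_{i,b}(\mu)$ is the expected gain of player $i$ from deviating to $b$.

\begin{theorem}\label{thm:stage}
For $\theta,\delta\in(0,1)$, there is a quantum algorithm that, with probability $1-\delta$, outputs $\mu\in\Delta(\mathcal A)$ satisfying
\[
R_{i,b}(\mu)\le\theta\big(1+\sigma_{i,b}(\mu)\big)\qquad\text{for all }i\text{ and }b\in\mathcal A_i.
\]
It makes $\Ot\big(N(m^2/\theta+m\rho^3)\big)$ queries.
\end{theorem}

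We first specify the objects to which Algorithm~\ref{alg:solve} is applied. Let $T_*$ be the least power of two that is at least $\rho$. There are $L=1+\log_2T_*$ \emph{scales} $T\in\{1,2,4,\dots,T_*\}$. The coordinates are the triples $(i,b,T)$ with $b\in\mathcal A_i$. Writing $w^i$ for the part of $w$ that belongs to player $i$, let
\[
\mathcal W=\{w\ge0:\ 0<\|w^i\|_1\le1/m\ \text{ for all }i\}.
\]
Let $\tilde w_{i,b,T}=w_{i,b,T}/T$. Let $\mu_w$ be the product distribution in which player $i$ plays $b$ with probability $\sum_T\tilde w_{i,b,T}/\|\tilde w^i\|_1$. The set $\mathcal M$ consists of the nonnegative measures on $\mathcal A$ of mass at most one, with the Hellinger metric $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, whose square is convex. Define
\[
G_{i,b,T}(\mu)=\frac{\eta}{2\rho T}\,R_{i,b}(\mu).
\]
Condition \eqref{A2} holds because $|\xi_{i,b}|\le\rho$ and $\|\mu-\nu\|_1\le2d(\mu,\nu)$. Condition \eqref{A3} holds because, under a product distribution, a player gains nothing on average by resampling her own action.

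Finally, let $\ell=\max\{2,\ln(NL)\}$ and $p=1-1/\ell$, and set
\[
\chi(z)=-\ln\sum_rz_r^p,\qquad\phi(w)=12\ell\sum_i\big(\chi(w^i)+\chi(\tilde w^i)\big).
\]
The function $\phi$ is convex and tends to infinity when some $w^i$ tends to zero. At a zero coordinate its partial derivative is $-\infty$. The assumption on minimisers therefore holds as long as every player has an active coordinate. The starting point $w_0$ has all entries of $w_0^i$ equal to $1/(mA_iL)$.

\begin{lemma}\label{lem:reg}
Condition \eqref{A1} holds. If $u\in\mathcal W$ has $\|u^i\|_1\ge2^{-J}/m$ for all $i$, then $D(u,w_0)=O(m\ell(L+J))$.
\end{lemma}
\begin{proof}
Let $f(z)=\sum_rz_r^p$. For vectors with at most $NL$ entries, $\|z\|_1^p\le f(z)\le3\|z\|_1^p$. With $t_r=z_r'/z_r$, and sums taken over the support of $z$, the Bregman divergence of $\chi$ is
\begin{equation}\label{eq:chi}
D_\chi(z',z)=\ln\frac{f(z)}{f(z')}+p\sum_r\frac{z_r^p}{f(z)}(t_r-1)\ \ge\ \sum_r\frac{z_r^p}{f(z)}\big(1-p+pt_r-t_r^p\big),
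\end{equation}
where we used $-\ln q\ge1-q$. Since $p\ge1/2$, weighted AM--GM gives $t^p\le(2p-1)t+2(1-p)\sqrt t$. The last bracket in \eqref{eq:chi} is thus at least $(\sqrt{t_r}-1)^2/\ell$. Also $z_r^p/f(z)\ge z_r/(3\|z\|_1)$. Hence
\begin{equation}\label{eq:hell}
12\ell\,D_\chi(z',z)\ge4\,\|\sqrt{z'}-\sqrt z\|_2^2\big/\|z\|_1.
\end{equation}

Apply \eqref{eq:hell} to $(u^i,w^i)$ and sum over $i$. Since $\|u\|_1,\|w\|_1\le1$, we get
\[
D(u,w)\ge4\|\sqrt u-\sqrt w\|_2^2\ge\|u-w\|_1^2.
\]
Next apply it to $(\tilde u^i,\tilde w^i)$. Nonzero vectors satisfy $\big\|x/\|x\|_2-y/\|y\|_2\big\|_2\le2\|x-y\|_2/\|y\|_2$. So the right side of \eqref{eq:hell} bounds the squared Hellinger distance between the normalisations of $\tilde u^i$ and $\tilde w^i$. Merging the scales of an action cannot increase this distance, and its square is subadditive over products. Thus $D(u,w)\ge d(\mu_u,\mu_w)^2$.

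For the second claim, use the equality in \eqref{eq:chi} with $(z',z)$ equal to $(u^i,w_0^i)$ or $(\tilde u^i,\tilde w_0^i)$. The logarithm is at most $\ln(3\cdot2^JT_*)$. The largest entry of $z$ occurs at least $A_i$ times, so $z_r^p/f(z)\le1/A_i$. Moreover $\sum_rt_r\le A_iL$. Each of the $2m$ divergences is therefore $O(L+J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
We run $\textsc{Solve}(J,w_0,0,0)$, with $J$ chosen below, and output $\bar\mu$. Write $\mu_t=\mu_{w_t}$. There will be $O(NL2^J)$ quantum estimates. We give each a failure probability small enough for a union bound and assume that all succeed. The algorithm aborts if it exceeds the query bound proved below.

\emph{Tracking the standard deviations.} After $w_t$ is produced in Line~\ref{line:leaf}, we declare $t$ a \emph{checkpoint} if $t=1$, or if $d(\mu_t,\mu_{t'})>1/\rho$ for the previous checkpoint $t'$. At a checkpoint, we estimate every $\sigma_{i,b}(\mu_t)$ to within $1$. By Fact~\ref{fact:amp} this takes $\Ot(N\rho)$ queries.

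Let $\hat\sigma_{i,b}(t)$ be the latest estimate plus $2$, capped at $\rho$. The triangle inequality gives $|\sigma_{i,b}(\mu)-\sigma_{i,b}(\nu)|\le\rho\,d(\mu,\nu)$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_{i,b}(\mu_t)\le\hat\sigma_{i,b}(t)\le\sigma_{i,b}(\mu_t)+4.
\end{equation}
We retire $(i,b,T)$ as soon as $\sum_{t'\le t}\hat\sigma_{i,b}(t')^2>2^JT^2$. Coordinates of scale $T_*$ are never retired.

\emph{Implementing Line~\ref{line:est}.} Fix an active coordinate $(i,b,T)$ and omit the indices $i,b$. Each of $\nu,\nu'$ is either zero or the average of $\mu_t$ over a block of past iterations. Define $\hat\sigma(\nu)^2$ as the average of $\hat\sigma(t)^2$ over that block, with $\hat\sigma(\nu)=0$ for $\nu=0$. Then $\hat\sigma(\nu)\ge\sigma(\nu)$, and likewise for $\nu'$.

Let $d=d(\nu',\nu)$. We must estimate $R(\nu')-R(\nu)$ to within $2\rho Td/n$. If $d=0$ there is nothing to do. Otherwise, draw $a$ from
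\[
q(a)=\big(\sqrt{\nu'(a)}-\sqrt{\nu(a)}\big)^2/d^2\qquad\text{and put}\qquad X=\frac{\nu'(a)-\nu(a)}{q(a)}\,\xi(a).
\]
The distribution $q$ is known, so sampling $X$ takes two queries. Its mean is $R(\nu')-R(\nu)$, and
\[
\|X\|^2\le d^2\sum_a\big(\sqrt{\nu'(a)}+\sqrt{\nu(a)}\big)^2\,\E\big[\xi(a)^2\big]\le d^2\big(\hat\sigma(\nu')+\hat\sigma(\nu)\big)^2.
\]
Set
\[
k=\frac{n\big(\hat\sigma(\nu')+\hat\sigma(\nu)\big)}{2\rho T}.
\]
If $k\le1$, the estimate $0$ is accurate enough and we make no query. If $k>1$, Fact~\ref{fact:mean} gives the required accuracy with $\Ot(k)$ queries.

\emph{Correctness.} Let $u_0$ put weight $2^{-J}/m$ on one coordinate of scale $T_*$ for each player. Then $2^J|\langle G(\bar\mu),u_0\rangle|\le1$. Let $r$ be a coordinate that is never retired, with unit vector $e_r$. Apply \eqref{eq:main} to $u_0$ and to $u_0+e_r/(2m)$. By Lemma~\ref{lem:reg}, there is $\Lambda=O(m\ell J(L+J))$ such that
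\begin{equation}\label{eq:lambda}
\mathcal E\le\Lambda\qquad\text{and}\qquad2^JG_r(\bar\mu)\le2m\Lambda.
\end{equation}

Given $(i,b)$, take the smallest scale $T$ that is never retired. If $T>1$, then $T/2$ was retired, and \eqref{eq:sigma} gives
\[
\frac T2<\Big(2^{-J}\sum_t\hat\sigma_{i,b}(t)^2\Big)^{1/2}\le\sigma_{i,b}(\bar\mu)+4.
\]
In all cases $T\le8(1+\sigma_{i,b}(\bar\mu))$. By \eqref{eq:lambda},
\[
R_{i,b}(\bar\mu)\le\frac{32m\rho\Lambda}{\eta2^J}\big(1+\sigma_{i,b}(\bar\mu)\big).
\]
Choose the least $J$ for which the fraction is at most $\theta$. Then $2^J=\Ot(m^2\rho/\theta)$.

\emph{Cost of Line~\ref{line:est}.} Fix a coordinate $(i,b,T)$. A block average $\nu'$ of length $n$ enters $k$ with multiplier $n$ when it is created. It then serves as the reference of a chain of calls with multipliers $n/2,n/4,\dots,1$. Its total contribution to the sum of all $k$ is therefore at most $n\hat\sigma(\nu')/(\rho T)$.

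The blocks of one level are disjoint. Only blocks completed before retirement contribute, so their values $\hat\sigma(t)^2$ sum to at most $2^JT^2$. By Cauchy--Schwarz, $\sum_{\nu'}n\hat\sigma(\nu')\le2^JT$ on each level. The sum of all $k$ for this coordinate is thus at most $J2^J/\rho$. Over the $NL$ coordinates, this gives $\Ot(Nm^2/\theta)$ queries.

\emph{Cost of the checkpoints.} Regard each proximal step $v\to v^+$ as an edge. These edges form a tree rooted at $w_0$, with leaves $w_1,\dots,w_{2^J}$ and depth at most $J+1$. The leaves below an edge form an interval of iterations. Each edge therefore lies on at most two of the paths that join consecutive checkpoints $t_1<t_2<\cdots$.

Each such path has at most $2(J+1)$ edges. By \eqref{A1} and Cauchy--Schwarz,
\[
\sum_jd(\mu_{t_j},\mu_{t_{j+1}})^2\le4(J+1)\mathcal E\le4(J+1)\Lambda.
\]
Every term on the left exceeds $\rho^{-2}$. So there are $\Ot(m\rho^2)$ checkpoints, and they cost $\Ot(Nm\rho^3)$ queries in total.
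\end{proof}

\section{Equilibria for Markov Games}

We now prove Result~\ref{res1} by applying Theorem~\ref{thm:stage} at each state and step.

\begin{theorem}\label{thm:markov}
Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For any time-dependent finite-horizon Markov game, Algorithm~\ref{alg:markov} outputs an $\varepsilon$-CCE with probability $1-\delta$. It makes $\Ot(m^2H^{2.5}SN/\varepsilon)$ queries.
\end{theorem}

\begin{algorithm}[t]
\caption{Quantum algorithm for finite-horizon Markov games}\label{alg:markov}
\begin{algorithmic}[1]
\State $\theta\gets\varepsilon/(14H^{3/2})$ and $U_{i,H}\gets0$ for all $i$
\For{$h=H-1,\dots,0$ and $s\in\mathcal S$}
\State Let $Y_i(a)=r_{i,h}(s,a)+U_{i,h+1}(s')$ with $s'\sim p_h(\cdot|s,a)$
\State Compute $\pi_h(s)$ by Theorem~\ref{thm:stage} with $Z_i=Y_i/\sqrt H$ and $\rho=\sqrt H$
\For{each player $i$, with $Y=Y_i(a)$ for $a\sim\pi_h(s)$}
\State Find $\hat v\in[0,H]$ with $|\hat v-\E Y|\le\theta\sd(Y)$ \Comment{Fact~\ref{fact:mean}}
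\State Find $\varsigma$ with $\|Y-\hat v\|\le\varsigma\le\|Y-\hat v\|+\sqrt H$ \Comment{Fact~\ref{fact:amp}}
\State $\beta\gets3\theta(\sqrt H+\varsigma)$ and $U_{i,h}(s)\gets\min\{H-h,\ \hat v+\beta\}$
\EndFor
\EndFor
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run each subroutine with failure probability $\delta/(3mHS)$ and assume that all succeed. We have $0\le U_{i,h}\le H-h$, so the payoffs at step $h$ lie in $[0,H-h]$. One query to $\mathcal Q_p$ samples them.

Fix $i,h,s$ and write $U=U_{i,h}(s)$. For $b\in\mathcal A_i$, let $Y_b=Y_i(b,a_{-i})$ with $a\sim\pi_h(s)$. We claim that
\begin{align}
\E Y_b-U&\le\theta\|Y_b-U\|,\label{eq:dev}\\
U-\E Y&\le6\theta\big(\sqrt H+\|Y-U\|\big).\label{eq:path}
\end{align}

If $U=H-h$, then \eqref{eq:dev} is immediate. Otherwise $U=\hat v+\beta$. Couple $Y_b$ and $Y$ as in the definition of $\xi_{i,b}$. Theorem~\ref{thm:stage} and the triangle inequality give
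\[
\E Y_b-\E Y\le\theta\big(\sqrt H+\|Y_b-Y\|\big)\le\theta\big(\sqrt H+\|Y_b-U\|+\beta+\varsigma\big).
\]
Also $\E Y\le\hat v+\theta\varsigma$, because $\sd(Y)\le\|Y-\hat v\|$. Since $\theta\le1/3$, we have $\theta(\sqrt H+2\varsigma+\beta)\le\beta$. This proves \eqref{eq:dev}.

For \eqref{eq:path}, use $\varsigma\le\frac43\sd(Y)+\sqrt H$ to get
\[
U-\E Y\le\theta\sd(Y)+\beta\le6\theta\sqrt H+5\theta\sd(Y).
\]
The claim follows from $\sd(Y)\le\|Y-U\|$.

Along a trajectory from $s_0$, consider the process
\[
X_h=\sum_{t<h}r_{i,t}(s_t,a_t)+U_{i,h}(s_h)\in[0,H].
\]
Its final value is the total reward of player $i$. Suppose first that player $i$ deviates, and include her action at step $h$ in the information at time $h$. By \eqref{eq:dev}, Lemma~\ref{lem:variance} applies with $\kappa=\theta$. Hence
\[
V_i^{\dagger,\pi}(s_0)\le U_{i,0}(s_0)+2\theta H^{3/2}.
\]
Suppose next that all players follow $\pi$, and condition on the history up to $s_h$. By \eqref{eq:path}, Lemma~\ref{lem:variance} applies to $H-X_h$ with $\kappa=6\theta\le H^{-1/2}$. Hence
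\[
U_{i,0}(s_0)\le V_i^\pi(s_0)+12\theta H^{3/2}.
\]
The gain from deviating is at most $14\theta H^{3/2}=\varepsilon$.

Each of the $HS$ calls to Theorem~\ref{thm:stage} costs $\Ot\big(N(m^2H^{3/2}/\varepsilon+mH^{3/2})\big)$ queries. The first term dominates because $\varepsilon\le1$. The estimates $\hat v$ and $\varsigma$ add $\Ot(m/\theta)$ queries per pair $(s,h)$.
\end{proof}

\begin{corollary}
For $\varepsilon\in(0,1]$, an $\varepsilon$-CCE of a time-dependent infinite-horizon discounted Markov game can be computed with probability $1-\delta$ using $\Ot(m^2\Gamma^{2.5}SN/\varepsilon)$ queries.
\end{corollary}
\begin{proof}
Let $H=\lceil\Gamma\ln(2\Gamma/\varepsilon)\rceil$. Apply Theorem~\ref{thm:markov} with accuracy $\varepsilon/2$ to the first $H$ steps, using the rewards $\gamma^hr_{i,h}$. Extend the policy arbitrarily. Under any policy, the later steps contribute between $0$ and $\gamma^H\Gamma\le\varepsilon/2$.
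\end{proof}

\section{Lower Bounds}

This section proves Result~\ref{res2} and the last part of Result~\ref{res3}. The hard oracles produce no garbage.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for $A\ge B\ge2$ and $S\ge3$. A quantum algorithm that outputs an $\varepsilon$-Nash equilibrium with probability $2/3$ needs
\begin{enumerate}
\item $\Omega(H^{2.5}S\sqrt{AB}/\varepsilon)$ queries for time-dependent finite-horizon zero-sum games, if $H\ge4$ and $\varepsilon\le cH/\sqrt B$;
\item $\Omega(\Gamma^{2.5}S\sqrt{AB}/\varepsilon)$ queries for time-dependent discounted zero-sum games, if $\Gamma\ge4$ and $\varepsilon\le c\Gamma/\sqrt B$;
\item $\Omega(\sqrt{AB}/\varepsilon)$ queries for zero-sum matrix games with sampled payoffs in $[0,1]$, if $\varepsilon\le c/\sqrt B$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the first part and then describe the changes for the others.

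\emph{A matrix game that reveals many bits.} Let $n$ be the largest power of two with $2n\le B$, and let $g=\lfloor A/(2n)\rfloor$. Then $n\sqrt g\ge\sqrt{AB}/4$. Assign a vector $c_b\in\{\pm1\}^n$ to each column $b$, using every column of an $n\times n$ Hadamard matrix and its negative, with repetitions if needed.

The rows are triples $(k,\tau,j)\in[n]\times\{\pm1\}\times[g]$. For each $k$, exactly one of its $2g$ rows is \emph{marked}. Let $z_k$ be the sign $\tau$ of that row. For $0<\alpha\le1/(2\sqrt n)$, define
\[
M_{(k,\tau,j),b}=\tau c_b(k)+2\alpha\cdot\mathbf 1[(k,\tau,j)\text{ is marked}]\ \in[-2,2].
\]
Any remaining rows have payoffs $c_b(0)$ and are never marked. For a column strategy $y$, let $c(y)=\sum_by_bc_b$. Then
\begin{equation}\label{eq:had}
\max_a(My)_a=\max_k\max\{z_kc(y)_k+2\alpha,\ -z_kc(y)_k\}=\alpha+\|c(y)+\alpha z\|_\infty.
\end{equation}

The coefficients of $-\alpha z$ in the Hadamard basis have $\ell_2$ norm $\alpha$, and hence $\ell_1$ norm at most $1$. So some $y$ has $c(y)=-\alpha z$, and the game has value $\alpha$. Any $y$ with $\|c(y)+\alpha z\|_\infty<\alpha$ reveals all of $z$, since then $z=-\operatorname{sign}c(y)$.

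\emph{The Markov game.} There are two absorbing states, \textsf{win} and \textsf{lose}, and $S-2$ live states. Let $H_0=\lfloor H/2\rfloor$. Each live state $s$ and step $h<H_0$ has its own marks, which give a matrix $M^{s,h}$ and signs $z^{s,h}$. The joint action $(a,b)$ leads to \textsf{win}, \textsf{lose}, or $s$ with the respective probabilities
\[
\frac{4+M^{s,h}_{ab}}{8H},\qquad\frac{4-M^{s,h}_{ab}}{8H},\qquad1-\frac1H.
\]
From step $H_0$ on, the state does not change, and player 1 receives reward $1$ in \textsf{win} and $0$ in \textsf{lose}. All her other rewards equal $1/2$. For a live state $s$,
\[
V_1^{x,y}(s)=\frac H2+\sum_{h<H_0}\omega_h\,x_h(s)^\top M^{s,h}y_h(s),\qquad\omega_h=\Big(1-\frac1H\Big)^h\frac{H-H_0}{8H}\ge\frac1{32}.
\]
By \eqref{eq:had}, an $\varepsilon$-Nash equilibrium satisfies
\[
\sum_{h<H_0}\|c(y_h(s))+\alpha z^{s,h}\|_\infty\le32\varepsilon\qquad\text{for every live }s.
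\]
Take $\alpha=320\varepsilon/H_0$, which is admissible when $c$ is small. Then at most a tenth of these terms are at least $\alpha$. Decoding the algorithm's output therefore gives a guess for each of the $K=(S-2)H_0n$ signs. The average error probability $\bar e$, over a uniform sign and uniform marks, is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

\emph{The oracles.} Marking a row changes two transition probabilities by $\alpha/(4H)$ each. Both are at least $1/(4H)$, so the vector of amplitudes moves by at most $\lambda:=\alpha/\sqrt H$.

For each $(h,s,a,b)$, fix a unitary that prepares the unmarked state. In the marked case, follow it by the planar rotation that takes this state to the marked one. The two unitaries differ by at most $\lambda$ in operator norm, and so do their inverses. The oracle is the direct sum of the chosen unitaries.

\emph{The adversary argument.} We follow Ambainis~\cite{ambainis}. Draw a uniform marking $X$ and a uniform one of the $K$ groups of rows. Obtain $X'$ by moving the mark of that group from its row $a$ to a uniform row $a'$ of the opposite sign. Here a row includes its state and step. The distribution is symmetric under exchanging $(X,a)$ and $(X',a')$.

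Defer all measurements, and let $\psi_t^X$ be the algorithm's state after $t$ queries. Put $W_t=\E|\langle\psi_t^X|\psi_t^{X'}\rangle|$, so that $W_0=1$. Let $e,e'$ be the error probabilities for the chosen group on the inputs $X,X'$. The correct signs are opposite. If the algorithm makes $Q$ queries, Cauchy--Schwarz gives
\[
W_Q\le\E\Big[\sqrt{e(1-e')}+\sqrt{(1-e)e'}\Big]\le2\sqrt{\bar e(1-\bar e)}<0.98.
\]

Let $P_a$ project onto queries to row $a$. The two oracles differ only on the rows $a$ and $a'$. Hence
\[
W_t-W_{t+1}\le\lambda\,\E\Big[\|P_a\psi_t^X\|_2\|P_a\psi_t^{X'}\|_2+\|P_{a'}\psi_t^X\|_2\|P_{a'}\psi_t^{X'}\|_2\Big].
\]
Given $X$, the row $a$ is uniform over $K$ rows. Given $X'$, it is uniform over $Kg$ rows. Thus $\E\|P_a\psi_t^X\|_2^2\le1/K$ and $\E\|P_a\psi_t^{X'}\|_2^2\le1/(Kg)$. By symmetry and Cauchy--Schwarz, $W_t-W_{t+1}\le2\lambda/(K\sqrt g)$. We conclude that
\[
Q\ge\frac{K\sqrt g}{100\lambda}=\Omega\Big(\frac{H^{2.5}S\sqrt{AB}}{\varepsilon}\Big).
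\]

\emph{The other two parts.} For discounted games, take $H=\lfloor\Gamma\rfloor$ and set all rewards to $1/2$ from step $H$ on. Discounting changes the constant term of $V_1^{x,y}$ and multiplies each $\omega_h$ by at least $\gamma^H\ge1/4$. The argument applies with $\alpha$ four times larger.

For matrix games, use Bernoulli payoffs with means $(4+M_{ab})/8$, and take $\alpha=16\varepsilon$. By \eqref{eq:had}, an $\varepsilon$-Nash equilibrium reveals all of $z$. The adversary argument applies with $K=n$ and $\lambda=\alpha$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{ambainis} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64(4), 2002.
\bibitem{adl} A. Ambainis, J. F. Doriguello, D. Lim. A bit of freedom goes a long way: classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854, 2025.
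\bibitem{vag} J. van Apeldoorn, A. Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
\bibitem{azar} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{bouland} A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. \emph{ICML}, 2023.
\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{bubeck} S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. \emph{EC}, 2017.
\bibitem{carmon} Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{doriguello} J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
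\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{farina} G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. \emph{NeurIPS}, 2022.
\bibitem{gao} M. Gao, Z. Ji, T. Li, Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. \emph{NeurIPS}, 2023.
\bibitem{gk} M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18(2), 1995.
\bibitem{ko} R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{lcwc} G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. \emph{NeurIPS}, 2022.
\bibitem{lwz} T. Li, X. Wang, Y. Zhang. Near-optimal quantum algorithms for computing (coarse) correlated equilibria of general-sum games. \emph{NeurIPS}, 2025.
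\bibitem{luo} B. Luo et al. Quantum algorithms for finite-horizon Markov decision processes. \emph{ICML}, 2025.
\bibitem{nemirovski} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15(1), 2004.
\bibitem{shapley} L. S. Shapley. Stochastic games. \emph{PNAS} 39(10), 1953.
\bibitem{soleymani} A. Soleymani, G. Piliouras, G. Farina. Faster rates for no-regret learning in general games via cautious optimism. \emph{STOC}, 2025.
\bibitem{wang} D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. \emph{ICML}, 2021.
\bibitem{zhang} K. Zhang, S. Kakade, T. Ba\c{s}ar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. \emph{NeurIPS}, 2020.
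\end{thebibliography}
\end{document}
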